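# Certifying Balls in Convex Obstacles from Shortest-Path Demonstrations: The Optimal Rate and the Cost of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Berenson and Ozay learn an unsafe set by sampling trajectories that are cheaper than a demonstration, and they propose convexity as a route to high dimensions. We study how far that route leads when the demonstrations are shortest paths in $\mathbb R^d$, $d\ge3$, and the obstacle is known only to be convex. For the unit ball, a certificate of accuracy $\varepsilon$ built from local optimality and a finite list of unsafe trajectories needs $(2\varepsilon)^{-(d-2)/2}$ trajectories in total. The demonstrations themselves carry much more information. For any convex obstacle and any ball inside it, $O(1/\varepsilon)$ suitably chosen optimal demonstrations certify that ball up to relative error $\varepsilon$, in every dimension. When the obstacle is the unit ball, the least error attainable with $n$ demonstrations is $\Theta(n^{-(d-1)/(d-2)})$, with absolute constants. We also determine how this error depends on the size of the workspace. Finally, some ellipsoids of fixed aspect ratio need exponentially many demonstrations.

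## 1 Introduction

An optimal demonstration shows that the states it visits are safe. It also shows that every cheaper trajectory for the same task is unsafe. Chou, Berenson and Ozay [1] built a constraint learner on this observation. It samples cheaper trajectories and declares a grid cell unsafe if every hypothesis consistent with the data marks it so. They identify the poor scaling of the grid with dimension as the method's main weakness, and suggest a grid-free version for convex unsafe sets.

There are two possible obstructions to such a method. A few demonstrations might say too little about a high-dimensional obstacle. Alternatively, they might say enough, but replacing their cheaper trajectories by a finite sample might discard it. We show that both obstructions occur, for different obstacles, and we measure the second one for the ball.

We work with single-integrator dynamics, path-length cost and one convex obstacle. Demonstrations are exactly optimal unless stated otherwise. Our upper bounds use chosen tasks, and our lower bounds hold for every choice of tasks. The contributions are as follows.

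- We prove that sampling cannot escape exponential dependence on dimension. For the unit ball, accuracy $\varepsilon$ requires $(2\varepsilon)^{-(d-2)/2}$ demonstrations and samples in total, whatever the sampler (Theorem 1).
- We prove that $O(1/\varepsilon)$ demonstrations certify a $1-\varepsilon$ fraction of the radius of any ball inside any convex obstacle, if starts and goals may be far away. The constant depends on neither the dimension nor the obstacle (Theorem 2). When a bounding ball is known, a closed-form certificate also handles suboptimal demonstrations (Proposition 1).
- We determine the optimal error for the unit ball up to absolute constants, jointly in the number of demonstrations, the dimension and the workspace radius (Theorem 3). The lower bound applies to every sound learner and shows that Theorem 2 is tight.
- We show that balls cannot be replaced by ellipsoids of bounded aspect ratio in Theorem 2 (Theorem 4).

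## 2 Related Work

**Constraint learning from cheaper trajectories** was introduced in [1] and extended to parametric constraints in [2, 3]. The parametric methods reach high dimensions through a known or incrementally grown parameterization. For convex sets, they enlarge a certificate by taking convex hulls of certified states. Our hypothesis class contains all bounded open convex sets.

**Methods based on local optimality** replace sampling by the KKT conditions [4]. That paper is the closest to ours, since it compares what is learnable from locally and globally optimal demonstrations. Its notions of learnability allow infinitely many demonstrations and samples. We count them and find an exponential separation. We know of no earlier dimension-free bound or matching rate for this problem.

**Other identifiability results** concern convex safe sets under unknown rewards [5], backward reachable tubes [6], and the recovery of convex obstacles from the travelling times of reflected rays [7]. Counting well-chosen examples, as we do, follows the teaching model of Goldman and Kearns [8].

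From **convex geometry** we borrow two ideas. Theorem 1 adapts the classical fact that the convex hull of few points cannot fill much of a ball [9, 10]. Lemma 4 uses Bang's sign argument for planks [11] in a volume form. For that form see [12, Theorem 5.7], and [13] for the sharp bound in a ball. The new ingredients are the certificates obtained from long demonstrations and the alternative obstacle in the proof of Theorem 3.

## 3 Preliminaries and Problem Statement

Let $d\ge3$. Write $B(x,\rho)$ for an open ball, empty if $\rho\le0$, and put $B=B(0,1)$. The length of a path $\xi$ is $|\xi|$. A *plane* is a two-dimensional linear subspace, and $P_E$ is the orthogonal projection onto $E$.

An *obstacle* is a nonempty bounded open convex set $K\subset\mathbb R^d$. Its support function $h_K(\theta)=\sup_{x\in K}x\cdot\theta$ is sublinear. By separation, $B(0,\rho)\subseteq K$ whenever $h_K\ge\rho$ on the unit sphere.

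### 3.1 Forward optimal control problem

**Problem 1 (Forward problem).** Given the true obstacle $\mathcal A$ and states $s,t\notin\mathcal A$, find a shortest path from $s$ to $t$ that avoids $\mathcal A$.

A *demonstration* is a solution, parametrized by arc length. A safe path is *$\delta$-suboptimal* if its length is at most $1+\delta$ times the optimum.

We use the standard fact that every demonstration for $\mathcal A=B$ lies in a plane. It is either a segment or a great-circle arc extended by tangent segments.

### 3.2 Inverse constraint learning problem

An obstacle $K$ is *consistent* with a set $D$ of demonstrations if it misses each of them and meets every shorter path with the same endpoints.

**Problem 2 (Inverse problem).** Find the guaranteed unsafe set
$$\mathcal G(D)=\bigcap\{K: K\text{ is consistent with }D\}.$$

This is the conservative estimate of [1], with convex hypotheses and with all cheaper trajectories used. It is a convex subset of $\mathcal A$, and we say that $D$ *certifies* its subsets. Call a learner *sound* if it never labels a safe state unsafe. A sound learner can output only subsets of $\mathcal G(D)$.

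For $n\ge1$ and $1\le L\le\infty$, consider sets of at most $n$ demonstrations for $\mathcal A=B$ whose endpoints have norm at most $L$. Let $\varepsilon^*(n,L,d)$ be the infimum of the $\varepsilon\in[0,1]$ for which some such set certifies $B(0,1-\varepsilon)$.

## 4 Method

A long demonstration past an obstacle could have passed it on any side. Its length therefore bounds the obstacle's extent from below in all transverse directions at once.

### 4.1 Detours

Let $v\perp\theta$ be unit vectors, and let $0<k<L$ and $w\ge0$. The *detour* with these parameters is the polygon
$$-Lv\ \to\ -kv+w\theta\ \to\ kv+w\theta\ \to\ Lv .$$
Its middle leg avoids $K$ if $h_K(\theta)\le w$. Its length is
$$2k+2\sqrt{(L-k)^2+w^2}\ \le\ 2L+\frac{w^2}{L-k}.\tag{1}$$
Every path from $-Lv$ to $Lv$ crosses $v^\perp$. If it avoids $B(0,\rho)$, its length is therefore at least
$$2\sqrt{L^2+\rho^2}\ \ge\ 2L+\frac{\rho^2}{L}-\frac{\rho^4}{4L^3}.\tag{2}$$

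An *$m$-fan* consists of unit vectors $v_1,\dots,v_m$ in one plane, at angles $j\pi/m$. Every unit vector of $\mathbb R^d$ makes an angle of at most $\pi/(2m)$ with some hyperplane $v_j^\perp$.

### 4.2 A closed-form certificate

Suppose it is known that $\mathcal A\subseteq B(0,R)$. Fix $L\ge2R$ and an $n$-fan, and request a $\delta$-suboptimal path from $-Lv_j$ to $Lv_j$ for each $j$. Let $\hat c$ be the least of their lengths, and define $\hat w\ge0$ by
$$\hat w^2=(L-R)\max\Big\{\frac{\hat c}{1+\delta}-2L,\ 0\Big\}.$$

**Proposition 1 (Conservative estimate).** In this setting, $B(0,\hat w-\pi R/(2n))\subseteq\mathcal A$. Moreover, if $B(0,\rho)\subseteq\mathcal A$ with $\rho>0$, then
$$\hat w^2\ge\rho^2-2R^3/L-3\delta L^2.$$

For $0<\delta\le1/8$, the choice $L=R\delta^{-1/3}$ gives $\hat w^2\ge\rho^2-5\delta^{1/3}R^2$. No trajectory is sampled, and the dimension does not appear.

## 5 Analysis

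All proofs are in the appendix. From here on, no bounding ball is assumed known.

### 5.1 Limits of sampling

**Theorem 1 (Finite lists of unsafe trajectories).** Let $\mathcal A=B$. Take any $n$ demonstrations and any $M$ trajectories that meet $B$. If $0<\rho<1$ and
$$n+M<(1-\rho^2)^{-(d-2)/2},$$
then some obstacle $K\subset B$ meets all $M$ trajectories, coincides with $B$ in a neighborhood of every demonstration, and does not contain $B(0,\rho)$.

The demonstrations are safe and locally optimal for this $K$. So safety, local optimality and the listed trajectories can force $B(0,1-\varepsilon)$ to be unsafe only if $n+M\ge(2\varepsilon)^{-(d-2)/2}$. This covers hit-and-run, sub-trajectory sampling and adaptive samplers.

### 5.2 Learnability

**Theorem 2 (Inscribed balls).** Let $\mathcal A\subset\mathbb R^d$ be any obstacle, let $B(x,\rho)\subseteq\mathcal A$, and let $0<\varepsilon<1$. Some set of at most $3200/\varepsilon$ demonstrations certifies $B(x,(1-\varepsilon)\rho)$.

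The demonstrations depend on $\mathcal A$, and their endpoints are unrestricted. Since $\mathcal G(D)$ is convex, the theorem also applies to convex hulls of balls. If $\mathcal A$ is the hull of $k$ balls of radius at most $1$, then $O(k/\varepsilon)$ demonstrations certify all of it up to Hausdorff distance $\varepsilon$.

**Theorem 3 (Optimal rate for the ball).** There are absolute constants $c,C>0$ such that the following holds for all $d\ge3$, $n\ge1$ and $1\le L\le\infty$. With $r=n^{-1/(d-2)}$,
$$c\,r\min\Big\{r,\ \frac1n+\frac1L\Big\}\ \le\ \varepsilon^*(n,L,d)\ \le\ C\,r\min\Big\{r,\ \frac1n+\frac1L\Big\}.$$
In particular, $\varepsilon^*(n,\infty,d)=\Theta(n^{-(d-1)/(d-2)})$.

With unrestricted endpoints, a small error $\varepsilon$ thus takes $\Theta(\varepsilon^{-(d-2)/(d-1)})$ demonstrations. The exponent is always below $1$. The exponent $(d-2)/2$ for sampling equals it at $d=3$ and exceeds it for every $d\ge4$.

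If $d\ge2+\log_2n$, then $r\ge1/2$ and the error is $\Theta(1/n+1/L)$. Hence any dimension-free guarantee needs both $\Omega(1/\varepsilon)$ demonstrations and endpoints at distance $\Omega(1/\varepsilon)$.

**Theorem 4 (Ellipsoids).** Let $d\ge5$ and $0<w<1$. Let $\mathcal A$ be the centered ellipsoid with $d-2$ semi-axes of length $1$ and two of length $w^2/32$. For every set $D$ of at most $\exp(w^2(d-4)/32)$ demonstrations, there is a unit vector $u$ with $h_{\mathcal A}(u)=1$ and $\mathcal G(D)\subseteq\{x:x\cdot u<w\}$.

For example, certifying any factor above $1/2$ of this ellipsoid with aspect ratio $128$ takes more than $e^{(d-4)/128}$ demonstrations.

## 6 Evaluations

The figures below are evaluations of the bounds, not experiments. Take $\mathcal A=B$, $R=2$, $L=100$ and $\delta=0$. By (2), $\hat w>0.9899$, so Proposition 1 certifies $B(0,0.94)$ from 64 demonstrations. Theorem 1 still applies with this prior knowledge, because its alternative obstacle lies inside $B$.

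| Dimension | 14 | 23 | 100 |
|---|---|---|---|
| Demonstrations sufficient (Proposition 1) | 64 | 64 | 64 |
| Demonstrations plus samples necessary (Theorem 1) | $>4\cdot10^5$ | $>6\cdot10^9$ | $>10^{45}$ |

For scale, the largest sample reported in [1] has $3\cdot10^5$ trajectories.

## 7 Conclusion

Shortest-path demonstrations certify balls inside a convex obstacle at a dimension-free rate, and we have found the optimal rate when the obstacle is itself a ball. Sampled trajectories and local optimality lose this advantage, so a scalable successor to [1] over general convex hypotheses must reason about whole families of cheaper trajectories. Even then, some ellipsoids remain exponentially hard. Our results concern the guaranteed unsafe set, chosen tasks and path-length cost. Other dynamics, and the optimal count for an arbitrary convex obstacle, remain open.

## References

1. G. Chou, D. Berenson, N. Ozay. Learning constraints from demonstrations. WAFR, 2018. arXiv:1812.07084.
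2. G. Chou, N. Ozay, D. Berenson. Learning parametric constraints in high dimensions from demonstrations. CoRL, 2019. arXiv:1910.03477.
3. G. Chou, D. Berenson, N. Ozay. Learning constraints from demonstrations with grid and parametric representations. *Int. J. Robotics Research*, 2021.
4. G. Chou, N. Ozay, D. Berenson. Learning constraints from locally-optimal demonstrations under cost function uncertainty. *IEEE RA-L*, 2020. arXiv:2001.09336.
5. D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, A. Krause. Learning safety constraints from demonstrations with unknown rewards. arXiv:2305.16147.
6. M. Qadri, G. Swamy, J. Francis, M. Kaess, A. Bajcsy. Your learned constraint is secretly a backward reachable tube. arXiv:2501.15618.
7. L. Noakes, L. Stoyanov. Convex obstacles from travelling times. arXiv:2010.04334.
8. S. Goldman, M. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.* 50, 1995.
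9. G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1, 1986.
10. I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.
11. T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2, 1951.
12. K. Bezdek. Tarski's plank problem revisited. arXiv:0903.4637.
13. E. Bakaev, A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483.

## Appendix A: Analysis

The appendix is arranged as follows.

- A.1 proves Proposition 1 and Theorem 1.
- A.2 describes what a few demonstrations force, and A.3 uses this to prove Theorem 2.
- A.4 and A.5 prove the two halves of Theorem 3.
- A.6 proves Theorem 4.

If $u$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge3$, and $E$ is a plane, then $|P_Eu|^2$ has the $\mathrm{Beta}(1,(k-2)/2)$ distribution. Thus, for $0\le w\le1$,
$$\Pr(|P_Eu|\ge w)=(1-w^2)^{(k-2)/2}.\tag{3}$$

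### A.1 The closed-form certificate and the sampling bound

*Proof of Proposition 1.* For the inclusion we may assume $\hat w>0$. Suppose $h_{\mathcal A}(\theta)<\hat w$ for a unit $\theta\perp v_j$. The detour with $k=R$ and $w=\max\{h_{\mathcal A}(\theta),0\}$ is safe. By (1) it is shorter than $\hat c/(1+\delta)$, which is at most the optimal cost. This is impossible, so $h_{\mathcal A}\ge\hat w$ on the unit vectors of every $v_j^\perp$. The inclusion follows because $h_{\mathcal A}$ is $R$-Lipschitz.

For the second claim, (2) and $2\sqrt{L^2+\rho^2}\le3L$ give
$$\frac{\hat c}{1+\delta}-2L\ge\frac{\rho^2}L-\frac{\rho^4}{4L^3}-3\delta L.$$
Multiply by $L-R$ and use $\rho\le R\le L$. ∎

*Proof of Theorem 1.* Choose $w\in(0,\rho)$ with $(n+M)(1-w^2)^{(d-2)/2}<1$. Pick a point of $B$ on each of the $M$ trajectories. Choose $n+M$ planes, one containing each demonstration and one containing each picked point. By (3), some unit $u$ has $|P_Eu|<w$ for all these planes $E$.

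The compact cap $\overline B\cap\{x\cdot u\ge w\}$ then misses all the planes. So $K=B\cap\{x\cdot u<w\}$ has the required properties. ∎

### A.2 What a few demonstrations force

**Lemma 1 (First variation).** Let $K$ be consistent with a demonstration $\xi$ from $s$ to $t\ne s$.

(a) If $\xi$ begins and ends with straight pieces of unit directions $e_s$ and $e_t$, then every $x\in K$ satisfies $(x-s)\cdot e_s+(t-x)\cdot e_t\le|\xi|$.

(b) If $\xi$ is a great-circle arc of the unit sphere, then every point $p$ of $\xi$ lies in $\overline K$ and has $h_K(p)=1$.

*Proof.* Fix $x\in K$ and a Lipschitz function $\varphi\ge0$ that vanishes at both ends of $[0,|\xi|]$. For $\eta>0$, the path $\xi+\eta\varphi\,(\xi-x)$ avoids $K$. Otherwise a point of $\xi$ would lie between two points of $K$. The right derivative of its length at $\eta=0$ is therefore nonnegative:
$$\int\big(\varphi+\varphi'\,(\xi-x)\cdot\xi'\big)\ge0.$$

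For (a), take $\varphi=1$ except for linear ramps of length $m$ inside the two straight pieces. The integral equals
$$(|\xi|-m)+\big((s-x)\cdot e_s+m/2\big)+\big(-(t-x)\cdot e_t+m/2\big).$$

For (b), use $\xi\cdot\xi'=0$ and $\xi''=-\xi$. Integration by parts gives $\int\varphi\,(1-x\cdot\xi)\ge0$ for all $\varphi$, so $h_K(p)\le1$. Every chord of $\xi$ is shorter than its arc and must meet $K$. Chords shrinking to $p$ give $p\in\overline K$, and hence $h_K(p)=1$. ∎

For $x\in\mathcal A$ and a unit vector $v$, define
$$\rho(x,v)=\min\{h_{\mathcal A}(\theta)-x\cdot\theta:\ |\theta|=1,\ \theta\perp v\}>0.\tag{4}$$
In the projection onto $v^\perp$, this is the distance from the image of $x$ to the boundary of the image of $\mathcal A$.

**Lemma 2 (Long demonstrations).** Let $\rho=\rho(x,v)$, and for large $L$ let $\xi_L$ be a demonstration from $x-Lv$ to $x+Lv$. Then
$$|\xi_L|=2L+(\rho^2+o(1))/L.$$
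Moreover, there are a minimizer $\theta^*$ in (4), a sequence $L\to\infty$, and vectors $Y_L\to\theta^*/\rho$ such that every $K$ consistent with $\xi_L$ lies in $\{z:(z-x)\cdot Y_L\le1\}$.

*Proof.* Translate so that $x=0$. Choose $R$ with $\mathcal A\subseteq B(0,R)$ and put $\Lambda=L-R$. A detour in a minimizing direction gives $|\xi_L|\le2L+\rho^2/\Lambda$.

The half-spaces $\{z\cdot v\le-R\}$ and $\{z\cdot v\ge R\}$ are convex and safe. So $\xi_L$ consists of a segment to a point $-Rv+y_s$, a middle part of length $m\ge2R$, and a segment from a point $Rv+y_t$, where $y_s,y_t\perp v$. Hence
$$\big(\sqrt{\Lambda^2+|y_s|^2}-\Lambda\big)+(m-2R)+\big(\sqrt{\Lambda^2+|y_t|^2}-\Lambda\big)=|\xi_L|-2L\le\frac{\rho^2}\Lambda.\tag{5}$$
All three terms are nonnegative. Thus $y_s$ and $y_t$ are bounded, and $m\to2R$.

Any sequence $L\to\infty$ has a subsequence along which $y_s$ converges to some $y$. Since $m\to2R$, also $y_t\to y$, and the middle part converges to the segment $y+[-R,R]v$. This segment misses the open set $\mathcal A$, so the whole line $y+\mathbb Rv$ does. Therefore $|y|\ge\rho$. Multiplying (5) by $L$ now gives $|y|=\rho$ and $L(|\xi_L|-2L)\to\rho^2$. This proves the first claim.

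Along the same subsequence, the end directions of $\xi_L$ satisfy $L(e_s-e_t)\to2y$. Both $L^2(1-v\cdot e_s)$ and $L^2(1-v\cdot e_t)$ tend to $\rho^2/2$. For $z\in K$, Lemma 1(a) gives
$$z\cdot(e_s-e_t)\le\kappa_L:=|\xi_L|-Lv\cdot e_s-Lv\cdot e_t,$$
and $L\kappa_L\to2\rho^2$. Put $Y_L=(e_s-e_t)/\kappa_L$, which tends to $y/\rho^2$. Since $\mathcal A$ itself is consistent, $h_{\mathcal A}(y)\le\rho^2$. So $\theta^*=y/\rho$ is a minimizer. ∎

**Lemma 3 (One hyperplane of directions).** Let $0\in\mathcal A$, let $v$ be a unit vector, and let $0<\eta<1$. There are three demonstrations such that every consistent $K$ satisfies
$$h_K(\theta)\ge(1-\eta)\,\rho(0,v)\,|\theta|\qquad\text{for all }\theta\perp v.$$

*Proof.* For $x\in\mathcal A$, let
$$f(x)=\operatorname{dist}(x,\partial\mathcal A)=\min_{|\theta|=1}\big(h_{\mathcal A}(\theta)-x\cdot\theta\big).$$
Choose $\tau>0$ with $x=\tau v\in\mathcal A$ and $f(x)<f(0)$. Every minimizer $\theta$ for $f(x)$ has $\theta\cdot v>0$, because $h_{\mathcal A}(\theta)\ge f(0)$.

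Take a unit $v'$ orthogonal to one such minimizer. Then $\rho(x,v')=f(x)$, so every minimizer for $\rho(x,v')$ also has $\theta\cdot v>0$. By Lemma 2, one demonstration confines $K$ to a fixed half-space $\{z\cdot Y_+\le c_+\}$ with $Y_+\cdot v>0$. Likewise, a second confines $K$ to $\{z\cdot Y_-\le c_-\}$ with $Y_-\cdot v<0$.

Put $w=(1-\eta)\rho(0,v)$. The two half-spaces give a $k>0$, independent of $K$, such that no $z\in K$ has both $|z\cdot v|\ge k$ and $\operatorname{dist}(z,\mathbb Rv)\le w$. By Lemma 2, for large $L$ a demonstration from $-Lv$ to $Lv$ is longer than $2L+w^2/(L-k)$. Take it as the third demonstration. If $h_K(\theta)\le w$ for a unit $\theta\perp v$, the detour avoids $K$ and is shorter, contradicting consistency. ∎

### A.3 Proof of Theorem 2

Without a bounding ball we have no Lipschitz bound on $h_K$. We use sublinearity instead, in coordinates adapted to two certified half-spaces.

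Translate and scale so that $x=0$ and $\operatorname{dist}(0,\partial\mathcal A)=1$. It suffices to certify $B(0,1-\varepsilon)$. Note that $\rho(0,v)\ge1$ for all $v$, with equality for some $v$.

**Coordinates.** Let $Q$ be the set of vectors $y$ for which some single demonstration forces $h_K(y)\le1$. Taking $K=\mathcal A$ shows that $|y|\le1$ on $Q$. By Lemma 2, for each unit $v$ the closure $\overline Q$ contains a vector $y_v\perp v$ of norm $1/\rho(0,v)$.

Choose $y_1\in Q$ with $|y_1|\ge0.9$, and put $e_1=y_1/|y_1|$. Let $b^*=\sup_{y\in Q}\operatorname{dist}(y,\mathbb Re_1)$, so that $b^*\ge|y_{e_1}|>0$. Choose $y_2=\alpha e_1+be_2\in Q$ with $e_2\perp e_1$ a unit vector and $b\ge b^*/2$. Define a linear map $\psi=(\psi_1,\psi_2):\mathbb R^d\to\mathbb R^2$ by
$$\psi_2(y)=\frac{y\cdot e_2}b,\qquad\psi_1(y)=\frac{y\cdot e_1-\alpha\psi_2(y)}{|y_1|}.$$
Then $\psi(y_1)=(1,0)$ and $\psi(y_2)=(0,1)$.

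**The demonstrations.** Let $m=\lceil1041/\varepsilon\rceil$. Use two demonstrations to force $h_K(y_1)\le1$ and $h_K(y_2)\le1$. Then apply Lemma 3 with $\eta=1/m$ to each of these hyperplanes:

- $H_\pm=\{y:\psi_2(y)=\pm10\,y\cdot e_1\}$;
- the preimages $H_1,\dots,H_m$ under $\psi$ of $m$ equally spaced lines through the origin of $\mathbb R^2$.

This uses $3m+8\le3200/\varepsilon$ demonstrations. Let $K$ be consistent with them, and let $u$ be a unit vector with $h_K(u)\le1$. We must show that $h_K(u)\ge1-\varepsilon$.

**Step 1: $|\psi_2(u)|\le50$.** Suppose not. Then $b<1/50$. If $v^\perp$ is $H_+$ or $H_-$, then $\operatorname{dist}(y_v,\mathbb Re_1)\le2b$. Hence $|\psi_2(y_v)|\le2$ and $|y_v\cdot e_1|\le1/5$. Thus $|y_v|<1/4$, that is, $\rho(0,v)>4$. Consequently $h_K(\theta)\ge3|\theta|$ on $H_+\cup H_-$.

Consider $\theta=y_1+\lambda u$. The quantity $|\psi_2(\theta)|-10\,\theta\cdot e_1$ is negative at $\lambda=0$ and positive at $\lambda=1/4$. So $\theta\in H_+\cup H_-$ for some $\lambda\in(0,1/4)$. This gives the contradiction
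$$1.95\le3|\theta|\le h_K(\theta)\le h_K(y_1)+\lambda h_K(u)\le1.25.$$

**Step 2: moving to a nearby hyperplane.** Step 1 gives $|\psi_1(u)|\le51/0.9$, so $|\psi(u)|\le80$. Put $\omega=130/m\le1$. The point $\psi(u)+(\omega,\omega)$ has norm at most $82$, so it lies within $82\pi/(2m)<\omega$ of one of the $m$ lines.

Hence $\theta=u+\lambda_1y_1+\lambda_2y_2$ lies in some $H_j$, for some $\lambda_1,\lambda_2\in[0,2\omega]$. By sublinearity,
$$h_K(u)\ge h_K(\theta)-4\omega\ge(1-\eta)(1-4\omega)-4\omega\ge1-\frac{1041}m\ge1-\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 3: upper bound

Note that $1/n\le r\le1$. The bound is trivial for $n<8$, and the case $L=\infty$ follows from the case $L=n$. So assume $n\ge8$ and $L<\infty$. Put $a=\min\{50r,1\}$ and fix a plane $V$.

**Short demonstrations.** We first use at most $n/2$ quarter circles. Let $K$ be consistent with them.

If $a=1$, use the four quarters of the unit circle of $V$. By Lemma 1(b), $|P_Vx|\le1$ on $K$.

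If $a<1$, take a maximal $a$-separated subset of the equator $S^{d-2}$. The $(d-1)$-dimensional balls of radius $a/2$ about its points are disjoint and lie in the shell with radii $1\pm a/2$. Comparing volumes shows that it has at most $2(d-1)(3/a)^{d-2}$ points. Join each point to both poles by quarter circles. The number of arcs is at most
$$4(d-1)(3/50)^{d-2}\,n\le n/2.$$
Every unit vector is within distance $a$ of a point on these arcs. Lemma 1(b) then gives
$$B(0,1-a^2/2)\subseteq K,\qquad|x|^2\le(1-a^2/2)^{-2}\le1+3a^2\quad(x\in K).\tag{6}$$

In both cases $\varepsilon^*\le a^2\le2500r^2$. If $L<6/a$, then $1/L>r/6$ and we are done.

**Long demonstrations.** Let $L\ge6/a$. Take an $\lfloor n/2\rfloor$-fan in $V$, and add a demonstration from $-Lv$ to $Lv$ for each of its vectors $v$. Let $K$ be consistent with these too. Put $k=3a\le L/2$ and $w=1-5a/L$, so that $1-a^2<w<1$.

Suppose $h_K(\theta)\le w$ for a unit $\theta\perp v$. We check that the outer legs of the detour also avoid $K$.

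- If $a=1$, they satisfy $|x\cdot v|\ge3$.
- If $a<1$, the corners have squared norm $9a^2+w^2>1+3a^2$. The norm increases from each corner to the adjacent endpoint, since $k(L-k)\ge9>w^2$. Now apply (6).

Consistency, (1) and (2) then give
$$w^2\ge\Big(1-\frac{3a}L\Big)\Big(1-\frac1{4L^2}\Big)\ge1-\frac{4a}L>w,$$
which is impossible.

So for every unit $\theta\perp v$, some $x\in K$ has $x\cdot\theta>w$. This $x$ satisfies $|x\cdot v|\le3a$. That is immediate for $a=1$, and for $a<1$ it follows from $(x\cdot v)^2\le1+3a^2-w^2\le5a^2$.

Any unit $u$ can be written as $\sqrt{1-\alpha^2}\,\theta+\alpha v$, with $v$ in the fan, $\theta\perp v$ a unit vector, and $|\alpha|\le4/n$. Using $1/n\le a$, we obtain
$$h_K(u)\ge(1-\alpha^2)w-3a|\alpha|\ge1-28a\Big(\frac1n+\frac1L\Big).$$
Together with $\varepsilon^*\le a^2$ and $a\le50r$, this proves the upper bound. ∎

### A.5 Proof of Theorem 3: lower bound

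Cutting a cap off $B$ no longer works, since that can shorten a demonstration's competitor on another side of the ball. We cut a cap and also widen the resulting flat face. Only nearly straight paths can profit from this change, and we choose the cap so that no demonstrated task can use one.

**Lemma 4 (An unobserved direction).** Given planes $E_1,\dots,E_n$ and unit vectors $v_1,\dots,v_n$, there is a unit vector $u$ with $\operatorname{dist}(u,E_i)\ge r/10$ and $|u\cdot v_i|\ge1/(2n)$ for all $i$.

*Proof.* Let $U=\{x\in B:|x\cdot v_i|\ge1/(2n)\text{ for all }i\}$. Given $x_0\in B(0,1/2)$, choose signs $\sigma_i$ that maximize the norm of $x=x_0+\frac1{2n}\sum_i\sigma_iv_i$, as in [11]. Flipping one sign cannot increase the norm, so $\sigma_i\,x\cdot v_i\ge1/(2n)$. Thus $x\in U$ and
$$x_0=x-\frac1{2n}\sum_i\operatorname{sign}(x\cdot v_i)\,v_i.$$
So a piecewise translation of $U$ covers $B(0,1/2)$, and $\operatorname{vol}U\ge2^{-d}\operatorname{vol}B$.

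Projecting radially, the unit vectors that satisfy all the conditions on the $v_i$ have probability at least $2^{-d}$. By (3), those within $r/10$ of some $E_i$ have probability at most $n(r/10)^{d-2}=10^{-(d-2)}<2^{-d}$. ∎

Take any $n$ demonstrations for $B$ with endpoints $s_i,t_i$ of norm at most $L$. Let $E_i$ be a plane containing the $i$th. Let $v_i$ be the direction of $t_i-s_i$, chosen arbitrarily if $s_i=t_i$. Take $u$ from Lemma 4 and set
$$\ell=\frac r{40},\qquad\sigma=\min\Big\{10^{-4}\ell,\ \frac1{100\min\{n,L\}}\Big\},\qquad\varepsilon=\sigma\ell,\qquad q=\sqrt\varepsilon.$$
Then $\operatorname{dist}(u,E_i)\ge4\ell$, $q\le\ell/100$ and $\sigma\le q/100$. Define
$$W=\{x:x\cdot u\ge1-\varepsilon\},\qquad K=\operatorname{conv}\big((B\cup B(u,2\ell))\setminus W\big).$$
The set $K$ is an obstacle disjoint from $W$, and $\varepsilon\ge c\,r\min\{r,1/n+1/L\}$ for an absolute $c>0$. It remains to prove that $K$ is consistent. Fix one demonstration $\xi$ and drop its index.

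**Step 1: $\xi$ avoids $K$.** For $x\in B(u,2\ell)\setminus W$ we have
$$|x|^2=|x-u|^2+2x\cdot u-1<1+4\ell^2,\qquad\operatorname{dist}(x,E)>2\ell.$$
Hence $|P_Ex|<1$. The same inequality holds on $B$, and by convexity on $K$. Thus $K\cap E\subseteq B$.

**Step 2: a shorter path is straight near $u$.** Suppose a shortest $K$-avoiding path $\gamma$ from $s$ to $t$ has $|\gamma|<|\xi|$. Then $\gamma$ contains a point $z\in B$. Every point of $\gamma\cap B$ lies in $W$, and hence within $\sqrt2\,q$ of $u$.

The closed ball $N$ of radius $\ell$ about $z$ lies in $B(u,2\ell)$, so $\gamma\cap N\subseteq W$. It contains $\gamma\cap B$ in its interior, and it contains neither $s$ nor $t$. Since $W$ is convex and misses $K$, the path $\gamma$ is straight between its first and last visits to $W$.

Therefore $\gamma$ crosses $N$ once, along a diameter from $z-\ell e$ to $z+\ell e$, and avoids $B$ elsewhere. Both ends of the diameter lie in $W$, and $z\cdot u<1$. So $|e\cdot u|\le\varepsilon/\ell=\sigma$.

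We record an estimate for later use. If $g$ is a unit vector with $|g\cdot u|\le7\sigma$, then $|z\cdot g|\le\sqrt2q+7\sigma\le1.5q$. Hence, for $\tau\ge0$,
$$|z+\tau g|^2\ge1-2q^2-3q\tau+\tau^2.\tag{7}$$
The right side is always at least $1-5q^2$, and it exceeds $1$ when $\tau\ge4q$.

**Step 3: $s$, $z$ and $t$ are nearly collinear.** Write $t=z+\tau_+g_+$ and $s=z+\tau_-g_-$, with unit vectors $g_\pm$ and $\tau_\pm>0$. We claim that $|g_\pm\mp e|\le6\sigma$. By time reversal it suffices to treat $t$.

Suppose the claim fails. By continuity, $\gamma$ has a point $p$ after $z+\ell e$ whose direction $f=(p-z)/|p-z|$ satisfies $|f-e|=6\sigma$. By Step 2, $|p-z|\ge\ell$. The part of $\gamma$ from $z-\ell e$ to $p$ has length at least
$$2\ell+(p-z-\ell e)\cdot f=\ell+|p-z|+18\sigma^2\ell.$$
Replace this part by the polygon
$$z-\ell e\ \to\ z+2\varepsilon u\ \to\ z+\ell f\ \to\ p.$$
The first two legs have total length
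$$|\ell e+2\varepsilon u|+|\ell f-2\varepsilon u|\le2\ell+2\varepsilon(e-f)\cdot u+4\varepsilon^2/\ell\le2\ell+16\sigma^2\ell.$$
The third has length $|p-z|-\ell$. So the replacement shortens $\gamma$.

Each point of the polygon has the form $x=z+\tau g+\mu u$, with $g\in\{-e,f\}$, $\tau\ge0$ and $\mu=2\varepsilon\max\{1-\tau/\ell,0\}$. In each case $|g\cdot u|\le7\sigma$.

- If $\tau\le4q$, then $x\cdot u\ge1-\varepsilon-0.28\varepsilon+1.92\varepsilon>1$.
- If $\tau\ge4q$, then either $\mu=0$, or $\tau<\ell$ and $(z+\tau g)\cdot u\ge1-8\varepsilon>0$. Either way $|x|\ge|z+\tau g|>1$, by (7).

The modified path thus avoids $B$ and is shorter than $\xi$. This contradiction proves the claim.

It follows that $|g_\pm\cdot u|\le7\sigma$ and $(t-s)\cdot e\ge(1-18\sigma^2)(\tau_++\tau_-)$. Hence
$$|u\cdot v|\le\frac{7\sigma}{1-18\sigma^2}\le8\sigma.\tag{8}$$
If $L\ge n$, then $8\sigma<1/(2n)$, and (8) contradicts the choice of $u$.

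**Step 4: the case $L<n$.** Now $\sigma L\le1/100$. Let $o=s-(s\cdot v)v$ be the point of the line $st$ nearest the origin. Using $\tau_-\le2L$ and (8),
$$o\cdot u\ge1-\varepsilon-14\sigma L-8\sigma L>1/2.$$
So $|o|>1/2$, and $E$ is spanned by $v$ and $\theta=o/|o|$.

Write any point as $x=o+(x\cdot v)v+y$ with $y\perp v$. Rotate it about the line $st$ into $E$, away from the origin:
$$F(x)=o+(x\cdot v)v+|y|\,\theta.$$
The map $F$ is $1$-Lipschitz and fixes $s$ and $t$. It also satisfies
$$|F(x)|^2-|x|^2=2|o|\,(|y|-y\cdot\theta)\ge0.$$
For $x\in B$ we have $|y|\le1+|o|\le3|o|$, and therefore
$$\operatorname{dist}(x,E)^2=|y|^2-(y\cdot\theta)^2\le2|y|\,(|y|-y\cdot\theta)\le3\big(|F(x)|^2-|x|^2\big).$$

Apply $F$ to the polygon $s\to z\to t$. Its points outside $B$ stay outside $B$. By (7), each of its points $x$ inside $B$ has $|x|^2\ge1-5q^2$ and lies within $6q$ of $u$. Such a point has $\operatorname{dist}(x,E)\ge\ell\ge100q$, so $|F(x)|>1$.

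The image is therefore a path from $s$ to $t$ that avoids $B$ and has length at most $|\gamma|<|\xi|$. This is again a contradiction. So $K$ is consistent, and $\varepsilon^*\ge\varepsilon$. ∎

### A.6 Proof of Theorem 4

Put $\eta=w^2/32$, and let $X$ be the span of the $d-2$ long axes. For each demonstration, choose a plane $E\subseteq X$ containing the projections of its endpoints onto $X$. By (3) in $X$, and since
$$(1-w^2/16)^{(d-4)/2}<\exp(-w^2(d-4)/32),$$
some unit $u\in X$ has $|P_Eu|<w/4$ for all these planes. We show that $K=\mathcal A\cap\{x\cdot u<w\}$ is consistent. It misses the demonstrations because $K\subseteq\mathcal A$.

Suppose a $K$-avoiding path $\gamma$ from $s$ to $t$ is shorter than the corresponding demonstration. Then the segment $st$ meets $\mathcal A$, and $\gamma$ contains a point $z\in\mathcal A$ with $z\cdot u\ge w$.

Every $x$ on the line $st$ satisfies $x\cdot u\le w|x|/4$. If $|x-z|<w/2$, this would give $z\cdot u<3w/8+w/2<w$. So $z$ is at distance at least $w/2$ from the line. With $a_1=|s-z|$ and $a_2=|t-z|$, projection onto the line gives
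$$|s-t|\le\sum_{i=1}^2\sqrt{a_i^2-w^2/4}\le\sum_{i=1}^2\Big(a_i-\frac{4\eta}{a_i}\Big).\tag{9}$$

We now build a safe path of length at most $a_1+a_2$. Let $v$ be the direction of $t-s$. Since $X^\perp$ has dimension two, it contains a unit $\theta\perp v$ with $s\cdot\theta\ge0$. Put $b_i=\max\{a_i-2,0\}$.

Because $\mathcal A\subseteq B(z,2)$, the points of the segment within $b_1$ of $s$ or within $b_2$ of $t$ are safe. In particular $b_1+b_2<|s-t|$. These points remain safe when moved in the direction $\theta$, and all points with $x\cdot\theta\ge\eta$ are safe. So the polygon
$$s\ \to\ s+b_1v+\eta\theta\ \to\ t-b_2v+\eta\theta\ \to\ t$$
avoids $\mathcal A$.

Its length exceeds $|s-t|$ by $\sum_i\big(\sqrt{b_i^2+\eta^2}-b_i\big)$. If $a_i\le4$, the $i$th term is at most $\eta\le4\eta/a_i$. If $a_i>4$, it is at most $\eta^2/(2b_i)\le4\eta/a_i$. By (9), the polygon has length at most $a_1+a_2\le|\gamma|$. This contradicts the optimality of the demonstration. ∎
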